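# EXACT LOCAL CONVERGENCE RATES OF VANILLA SGD WITH LARGE LEARNING RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Near an interpolating minimizer, stochastic gradient descent (SGD) with a suitable constant step size converges linearly on the event that it stays in a small ball. We determine the exact order of the error on this event for nonconvex losses. Let $\rho(s)$ be the growth rate of the $s$-th moment of the linearized iteration. If the sample Hessians have no common invariant subspace, the mean-square error after $k$ steps has order $k^{-\beta}\rho_*^k$. Here $\rho_*=\min_{0<s\le2}\rho(s)$, and $\beta$ is $0$, $1/2$ or $3/2$ according as $\rho'(2)$ is negative, zero or positive. This holds for all but finitely many step sizes with a negative Lyapunov exponent, including those for which the linearized iteration diverges in mean square. We also find the exact order of the probability of leaving the ball. Under a standard nondegeneracy condition, we settle the case of a zero exponent.

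## 1 INTRODUCTION

We consider the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

with possibly nonconvex components. SGD with constant step size $\alpha$ and batch size $m$ (SGD-CS) is the iteration

$$X_{k+1}=X_k-\frac{\alpha}{m}\sum_{j=1}^m\nabla f_{\xi_k^{(j)}}(X_k),\qquad X_0=x_0,\tag{2}$$

where the indices are independent and uniform on $\{1,\dots,N\}$. Let $x^*$ be a minimizer at which every $\nabla f_i$ vanishes. For a radius $\epsilon$, put

$$r=\|x_0-x^*\|,\qquad \tau=\min\{k:\|X_k-x^*\|\ge\epsilon\},\qquad E=\{\tau=\infty\}.$$

The main result of *Training by Vanilla SGD with Larger Learning Rates* (VSGD; Theorems 2 and 3, with Lemma 3) states that, for sufficiently small step sizes,

$$P(E^c)\le (r/\epsilon)^2,\qquad \mathbb E\big[\|X_k-x^*\|^2 1_E\big]\le\bar\rho^{\,k}r^2,\tag{3}$$

where $\bar\rho<1$ is a one-step contraction factor. Later work showed that local convergence is governed by a Lyapunov exponent $\lambda$, which permits larger steps (Chemnitz & Engel, 2024). We find the sharp form of (3) over this larger range.

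Our contributions are the following.

- We prove **matching upper and lower bounds for every moment of the error** on $E$, sharp in $k$, $r$ and $\epsilon$ (Theorem 2, the main result). There are three regimes. In the third, the rate is strictly better than the linear mean-square rate, which may exceed one.
- We find the **exact order of the failure probability** $P(E^c)$, with no structural assumption on the Hessians (Theorem 3).
- We treat the **critical case** $\lambda=0$. The iterates leave the ball almost surely, and $P(\tau>k)$ has order $k^{-1/2}$ (Theorem 1).

## 2 RELATED WORK

Moment stability of linearized SGD is studied in (Wu et al., 2018; Ma & Ying, 2021; Mulayoff & Michaeli, 2024). For the nonlinear iteration, the closest work is (Chemnitz & Engel, 2024). It shows that the sign of $\lambda$ decides whether a regular point on a manifold of minima lies in the support of the limit of SGD. That theorem is qualitative and leaves out $\lambda=0$. We treat isolated minimizers, as in VSGD.

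Gess & Heydecker (2026) obtain power-law spike probabilities, up to $o(1)$ in the exponent, for a shallow network with scalar input. Galli et al. (2026) prove high-probability rates under interpolation for convex and Polyak–Łojasiewicz objectives, with constant steps below the stability threshold of every sample.

The factors $1$, $k^{-1/2}$ and $k^{-3/2}$ are familiar from conditioned random walks (Iglehart, 1974) and branching processes in random environment (Geiger et al., 2003). For products of invertible, strongly irreducible and proximal matrices, Guivarc'h & Le Page (2016) prove a spectral gap and a power law for the running maximum. In the centered case, Grama et al. (2017; 2024) obtain the $k^{-1/2}$ and $k^{-3/2}$ asymptotics.

These results concern linear recursions. Bounding the Taylor remainder of (2) step by step changes the exponential rate, and so loses the polynomial factor. We avoid this loss with time-dependent barriers. They combine corrected eigenfunctions, used for diffusions by Baxendale & Stroock (1988), with the classical Petrovsky–Khinchin comparison between random walks and the heat equation. Lemma 2 is a tool modeled on (Guivarc'h & Le Page, 2016); see (Hautecœur, 2025) for analyticity with singular matrices. We prove the version we need.

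## 3 PRELIMINARIES

### 3.1 NOTATIONS

We use the Euclidean norm and its operator norm. Let $H_i(x)$ be the Hessian of $f_i$ and $H_i^*=H_i(x^*)$. The batch matrices and their products are

$$A_k=I-\frac\alpha m\sum_{j=1}^mH^*_{\xi_k^{(j)}},\qquad M_k=A_{k-1}\cdots A_0 .$$

We write $A$ for a copy of $A_0$ and $R$ for the largest possible value of $\|A\|$. For $s>0$, subadditivity gives

$$\rho(s)=\lim_k(\mathbb E\|M_k\|^s)^{1/k}=\inf_k(\mathbb E\|M_k\|^s)^{1/k},\qquad \lambda=\lim_k\tfrac1k\mathbb E\log\|M_k\|\in[-\infty,\infty).$$

Throughout, $0<r<\epsilon$ and $Y=1+\log(\epsilon/r)$.

Positive constants $c,C,\eta_0$ depend only on the law of $A$ and on the parameters $p,s,q$ of the statement at hand. In particular, they do not depend on $k$, $x_0$ or $\epsilon$. We write $u\asymp v$ for $cv\le u\le cv$.

### 3.2 ASSUMPTIONS

The first two assumptions are those of VSGD and are always in force.

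**(A.1)** Each $f_i$ is $C^2$, and $\|H_i(x)-H_i^*\|\le L\|x-x^*\|$.

**(A.2)** $\nabla f_i(x^*)=0$ for all $i$.

We say that $\epsilon$ is *small* if $\eta:=\alpha L\epsilon\le\eta_0$. The main theorem uses one more assumption.

**(A.3)** No subspace other than $\{0\}$ and $\mathbb R^d$ is invariant under all the $H_i^*$.

A batch may repeat a single index, so (A.3) is equivalent to irreducibility of the batch matrices. The following stronger condition is used only for Theorem 1.

**(A.4)** The batch matrices are invertible and $R>1$. If $d\ge2$, they preserve no finite union of nonzero proper subspaces, and some product of them has a simple dominant eigenvalue.

**Lemma 1.** *Let $R>0$. Then $\log\rho$ is convex and $\max(e^{s\lambda},N^{-m}R^s)\le\rho(s)\le R^s$. Moreover, $\lambda<0$ if and only if $\rho(s)<1$ for some $s>0$. If $\lambda<0$ and $R>1$, there is a unique $\kappa>0$ with $\rho(\kappa)=1$; then $\rho<1$ on $(0,\kappa)$ and $\rho>1$ on $(\kappa,\infty)$.*

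**Lemma 2.** *Suppose that (A.3) holds and $R>0$. For each $s>0$, the function $\rho$ extends analytically to a complex disc around $s$. On this disc there are functions $h_z:\mathbb R^d\to\mathbb C$, analytic in $z$, such that*

$$h_z(tx)=t^zh_z(x)\quad(t>0),\qquad \mathbb E\,h_z(Ax)=\rho(z)h_z(x).\tag{4}$$

*For some $\gamma\in(0,1]$, they are bounded and $\gamma$-Hölder on bounded sets, uniformly in $z$. For real $z$, $h_z(x)\asymp\|x\|^z$.*

## 4 RESULTS FOR NONCONVEX FUNCTIONS

We first show that $\lambda<0$ is necessary for staying near $x^*$. We then give the sharp versions of both inequalities in (3). All proofs are in the Appendix.

### 4.1 NECESSARY CONDITION

**Theorem 1.** *Suppose that (A.4) holds and $\epsilon$ is small. If $\lambda\ge0$, then $P(E)=0$ for every $x_0\ne x^*$. If $\lambda=0$, then*

$$P(\tau>k)\asymp Yk^{-1/2}\qquad\text{for } r\le c\epsilon,\ k\ge CY^2 .$$

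The case $\lambda>0$ is the analogue of the instability result of Chemnitz & Engel (2024). The new case is $\lambda=0$.

### 4.2 SUFFICIENT CONDITION

#### 4.2.1 THE EXACT RATE OF ATTRACTION

We begin with a rough bound of a standard type, which does not need (A.3).

**Lemma 3.** *Let $0<s\le p$ and $\rho(s)<q<1$. For small $\epsilon$,*

$$\mathbb E\big[\|X_k-x^*\|^p1_{\tau>k}\big]\le C\epsilon^{p-s}r^sq^k,\qquad P(E^c)\le C(r/\epsilon)^s,$$

*and $X_k\to x^*$ almost surely on $E$.*

For the exact rate we require that $\rho'(s)<0$ for some $s>0$. By Lemma 1, this implies $\lambda<0$ and is implied by $-\infty<\lambda<0$. The value $\lambda=-\infty$ needs a singular batch matrix, so it occurs for at most finitely many $\alpha$.

Under this requirement and (A.3), $\rho$ is convex, analytic and nonconstant. Hence $\rho'$ has at most one zero in $(0,\infty)$. We call it $s_0$, and set $s_0=\infty$ if there is none.

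**Theorem 2.** *Suppose that (A.3) holds and $\rho'(s)<0$ for some $s>0$. Let $p>0$ and let $\epsilon$ be small. For all $x_0$ with $0<r\le c\epsilon$ and all $k\ge CY^2$,*

$$\mathbb E\big[\|X_k-x^*\|^p1_E\big]\asymp
\begin{cases}
r^p\,\rho(p)^k, & p<s_0,\\[2pt]
r^p\,Y\,k^{-1/2}\,\rho(p)^k, & p=s_0,\\[2pt]
\epsilon^{p-s_0}r^{s_0}\,Y\,k^{-3/2}\,\rho(s_0)^k, & p>s_0 .
\end{cases}\tag{5}$$

*The upper bounds hold for all $r<\epsilon$ and $k\ge1$. In each case the exponential rate is $\min_{0<s\le p}\rho(s)<1$.*

**Remark 1.** Let $H^*=\frac1N\sum_iH_i^*$ and $\Sigma^*=\frac1N\sum_i(H_i^*)^2-(H^*)^2$. Iterating $\mathbb E\|Ax\|^2=x^{T}\mathbb E[A^2]x$ gives

$$\min_{0<s\le2}\rho(s)\le\rho(2)\le\lambda_{\max}\big((I-\alpha H^*)^2+\Sigma^*/m\big)\le\bar\rho,$$

where $\bar\rho$ is defined in Eq.(6a) of VSGD. Thus the rate in (5) is never worse than that in (3). Unlike $\bar\rho$, it contains no term in $L\epsilon$.

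**Remark 2.** If $H^*\succ0$, then $f(x)-f(x^*)$ is comparable to $\|x-x^*\|^2$ near $x^*$. The case $p=2$ therefore gives the exact order of the expected excess loss on $E$.

#### 4.2.2 STAYING IN THE LOCAL NEIGHBORHOOD

If $\lambda<0$ and $R\le1$, then $\rho<1$ everywhere, and Lemma 3 applies with every $s$. For $R>1$ we have the following result.

**Theorem 3.** *Suppose that $\lambda<0$, $R>1$ and $\epsilon$ is small. Then*

$$\sup_{\|x_0-x^*\|=r}P(E^c)\asymp(r/\epsilon)^\kappa\qquad(0<r<\epsilon).$$

*Under (A.3), $P(E^c)\asymp(r/\epsilon)^\kappa$ for every such $x_0$.*

**Remark 3.** The initial radius that guarantees confidence $1-\delta$ thus has exact order $\epsilon\delta^{1/\kappa}$. VSGD uses $\epsilon\delta^{1/2}$, and its step-size conditions force $\kappa>2$ whenever $\kappa$ is defined.

## 5 CASE STUDIES ON LARGE LEARNING RATES

**Nonlinear least squares.** Let $f_i=\frac12g_i^2$ with $g_i$ smooth and $g_i(x^*)=0$. Then $H_i^*=v_iv_i^T$, where $v_i=\nabla g_i(x^*)$. Join $i$ and $j$ when $v_i^Tv_j\ne0$. If this graph is connected and the $v_i$ span $\mathbb R^d$, then (A.3) holds. Indeed, an invariant subspace either contains $v_i$ or is orthogonal to it, and adjacent vertices fall in the same case.

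**Two samples.** Let $d=m=1$, $f_1(x)=1-\cos x$, $f_2=4f_1$ and $x^*=0$. Then

$$\rho(s)=\tfrac12\big(|1-\alpha|^s+|1-4\alpha|^s\big).$$

VSGD requires $\alpha\le1/5$. Linear mean-square stability requires $\alpha<10/17$, while $\lambda<0$ holds exactly for $0<\alpha<5/4$.

| $\alpha$ | $s_0$ | Order of $\mathbb E[X_k^21_E]$ |
|---|---|---|
| $1/2$ | $\infty$ | $r^2(5/8)^k$ |
| root of $\rho'(2)=0$ near $0.534$ | $2$ | $r^2Yk^{-1/2}\rho(2)^k$ |
| $3/4$ | $1/3$ | $\epsilon^{5/3}r^{1/3}Yk^{-3/2}(3\cdot2^{-5/3})^k$ |

At $\alpha=3/4$, the linearized second moment grows like $(65/32)^k$. The error on $E$ nevertheless decays at rate $3\cdot2^{-5/3}\approx0.945$, and $\kappa=\log_2\frac{1+\sqrt5}2$. At $\alpha=5/4$, Theorem 1 applies with $\lambda=0$.

**The hypotheses of Theorem 2.** Neither can be omitted. For quadratic losses with the Hessians above and $\alpha=1$, the function $\rho(s)=3^s/2$ is increasing, and the error on $E$ is zero once $3^kr\ge\epsilon$.

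Next take $\alpha=3/4$ and $f_i(u,v)=\frac23u^2+\frac12c_iv^2+\zeta u^2v$, with $(c_1,c_2)=(1,4)$. Here (A.3) fails. From $x_0=(r,0)$ we get $X_1=(0,-\frac34\zeta r^2)$, and the iterates then remain on the $v$-axis. The error vanishes if $\zeta=0$, and otherwise decays in $k$ as in the last row of the table. So without (A.3), the Hessians do not determine the rate.

## 6 CONCLUSION

We have determined the exact order of the local error and of the failure probability of SGD-CS, beyond the mean-square stability threshold. Our constants and admissible radius are not explicit, whereas those in (3) are. Exact leading constants, and exact rates near manifolds of minimizers, are left for future work.

## A APPENDIX

We use three published results. Below, $[g]_\gamma$ is the Hölder seminorm.

**(F1)** (Ionescu Tulcea & Marinescu, 1950.) Let $Q$ be a bounded operator on the $\gamma$-Hölder functions of a compact metric space. Suppose that its powers are uniformly bounded for the supremum norm, and that $[Q^kg]_\gamma\le\frac12[g]_\gamma+C\|g\|_\infty$ for some $k$. Then, outside a disc of radius less than one, its spectrum consists of finitely many semisimple eigenvalues of modulus one and finite multiplicity.

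**(F2)** (Kato, 1966, Ch. VII.) A simple isolated eigenvalue of an analytic family of bounded operators continues analytically, together with its eigenprojection. It remains the only nearby spectral point.

**(F3)** (Guivarc'h & Le Page, 2016, Theorem A with $s=0$.) Under (A.4), for small $\gamma$, the operator $g\mapsto\mathbb E\,g(A\,\cdot)$ on $\gamma$-Hölder functions of projective space has $1$ as a simple isolated eigenvalue. This is trivial for $d=1$.

### A.1 PROOFS FOR SECTION 3

*Proof of Lemma 1.* Hölder's inequality gives convexity, and Jensen's inequality gives $\rho(s)\ge e^{s\lambda}$. Clearly $\rho(s)\le R^s$. Repeating a symmetric batch matrix of norm $R$ gives $\rho(s)\ge N^{-m}R^s$.

If $\lambda<0$, choose $k$ with $\mathbb E\log\|M_k\|<0$. Since $M_k$ takes finitely many values, $\rho(s)^k\le\mathbb E\|M_k\|^s<1$ for small $s$. The remaining claims follow from these bounds and convexity. $\square$

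*Proof of Lemma 2.*

**Step 1: a space of projections.** Let $\Gamma$ be the set of finite products of batch matrices, including $I$, and let $S$ be the closure of $\mathbb R\Gamma$. Then $S$ is closed under products and transposition. Let $n$ be the least rank of a nonzero element of $S$, and let $\Pi$ be the compact set of rank-$n$ orthogonal projections in $S$.

For $0\ne M\in S$, the powers of $MM^T/\|M\|^2$ converge to a nonzero orthogonal projection in $S$. Hence the singular values of $M$ satisfy $\sigma_1=\dots=\sigma_n$. If $M$ has rank $n$, then $MM^T/\|M\|^2\in\Pi$, so $\Pi\ne\emptyset$. For $M\in S$ and $\pi\in\Pi$ with $M\pi\ne0$, we may therefore define

$$M\cdot\pi=M\pi M^T/\|M\pi\|^2\in\Pi .$$

Let $v_\pi\in\wedge^n\mathbb R^d$ be the wedge of an orthonormal basis of the range of $\pi$. Give $\Pi$ the metric $\delta(\pi,\pi')=\sin\angle(v_\pi,v_{\pi'})$. In terms of principal angles, $\delta^2=1-\prod_i\cos^2\theta_i$, so $\delta$ is comparable to $\|\pi-\pi'\|$. Since $(\wedge^nM)v_\pi=\pm\|M\pi\|^nv_{M\cdot\pi}$,

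$$\|M\pi\|^n\|M\pi'\|^n\,\delta(M\cdot\pi,M\cdot\pi')\le\|\wedge^2(\wedge^nM)\|\,\delta(\pi,\pi').\tag{6}$$

Put $\gamma=\min(1,s)/(4n)$ and

$$\phi(M)=\|M\|^{s-2n\gamma}\|\wedge^2(\wedge^nM)\|^\gamma .$$

This function is submultiplicative. On $S\setminus\{0\}$ it equals $\|M\|^s(\sigma_{n+1}/\sigma_1)^\gamma$, where $\sigma_{d+1}=0$. Multiples of elements of $\Gamma$ approach a rank-$n$ matrix, so $\phi(W)/\|W\|^s$ takes arbitrarily small values on $\Gamma\setminus\{0\}$.

**Step 2: a positive eigenfunction.** Define

$$\mathcal L_zg(\pi)=\mathbb E\big[\|A\pi\|^zg(A\cdot\pi)\big],\qquad g_{x,z}(\pi)=\|\pi x\|^z,$$

where terms with $A\pi=0$ are zero. The power $\mathcal L_z^k$ is given by the same formula with $M_k$ in place of $A$. Symmetry of $A$ gives

$$\mathcal L_zg_{x,z}=\mathbb E\,g_{Ax,z}.\tag{7}$$

The common kernel of the batch matrices is a proper invariant subspace, hence zero. So $\mathcal L_s1>0$. The Schauder–Tychonoff theorem, applied to $\nu\mapsto\nu\mathcal L_s/\nu(\mathcal L_s1)$, gives a probability measure $\nu$ with $\nu\mathcal L_s=\varrho\nu$ and $\varrho>0$.

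By (7), the function $h(x)=\nu(g_{x,s})$ satisfies $\mathbb Eh(Ax)=\varrho h(x)$. Its zero set is the proper subspace $\bigcap_{\pi\in\operatorname{supp}\nu}\ker\pi$. This subspace is invariant, hence zero. Thus $h(x)\asymp\|x\|^s$, and

$$\mathbb E\|M_kx\|^s\asymp\varrho^k\|x\|^s,\qquad \mathbb E\|M_k\|^s\asymp\varrho^k,\qquad \mathcal L_s^k1\asymp\varrho^k.\tag{8}$$

The second estimate follows from the first by summing over a basis, and the third follows from the other two. In particular, $\varrho=\rho(s)$.

**Step 3: $\mathbb E\phi(M_k)\le\varrho^k/2$ for some $k$.** For $x\ne0$, irreducibility shows that the vectors $Ux$ span $\mathbb R^d$ as $U$ ranges over products of length less than $d$. By compactness, $\max_U\|WUx\|\ge c\|W\|\|x\|$ for all matrices $W$ and vectors $x$.

Given $\zeta>0$, choose a word of batch matrices whose product $W\ne0$ satisfies $\phi(W)\le\zeta\|W\|^s$. Let $\ell$ be its length and $P_W$ its probability, and put $q_W=P_W\|W\|^s\varrho^{-\ell}$. Constants in this step do not depend on the word.

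Call a block of $l=\ell+d$ matrices *good* if it contains the word in consecutive positions, and *bad* otherwise. Considering blocks that begin with the best $U$ followed by the word, we get

$$\varrho^{-l}\,\mathbb E[h(M_lx)1_{\rm good}]\ge cq_Wh(x).$$

The corresponding expectation over bad blocks is thus at most $(1-cq_W)h(x)$. Iterating and summing over a basis gives

$$\varrho^{-jl}\,\mathbb E\big[\|M_{jl}\|^s1_{\text{first } j\text{ blocks bad}}\big]\le C(1-cq_W)^j.$$

The word has $d+1$ possible positions in a block, so $\varrho^{-l}\mathbb E[\phi(M_l)1_{\rm good}]\le C\zeta q_W$. Split at the first good block, and use (8) for the blocks after it:

$$\varrho^{-jl}\,\mathbb E\phi(M_{jl})\le C(1-cq_W)^j+C\zeta q_W\sum_{i\ge0}(1-cq_W)^i\le C(1-cq_W)^j+C\zeta .$$

Now take $\zeta$ small and then $j$ large.

**Step 4: $\varrho$ is a simple isolated eigenvalue.** Let $a=\|M\pi\|\le a'=\|M\pi'\|$. By (6),

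$$|a^sg(M\cdot\pi)-a'^sg(M\cdot\pi')|\le(a'^s-a^s)\|g\|_\infty+\phi(M)[g]_\gamma\,\delta(\pi,\pi')^\gamma .$$

Therefore $[\mathcal L_s^kg]_\gamma\le\mathbb E\phi(M_k)[g]_\gamma+C_k\|g\|_\infty$. By Step 3 and (8), (F1) applies to $Q=\mathcal L_s/\varrho$. The Cesàro averages of $Q^k1$ converge to a fixed point $e$, which is strictly positive by (8).

Let $g$ be any real fixed point. The value of $g/e$ at $\pi$ is an average, with positive weights, of its values at the points $A\cdot\pi$. So the closed set on which $g/e$ is maximal is stable under $\pi\mapsto A\cdot\pi$.

Take $\pi$ in this set and any $\pi'\in\Pi$. Irreducibility gives $U\in\Gamma$ with $\pi'U\pi\ne0$. Choose $W_j\in\Gamma$ and scalars $t_j$ with $t_jW_j\to\pi'$. Then $(W_jU)\cdot\pi\to(\pi'U)\cdot\pi=\pi'$. Hence $g/e$ is constant, and $\varrho$ is simple.

**Step 5: analyticity.** For $|z-s|<s/2$ we have $\operatorname{Re}z\ge2n\gamma$, and $a\mapsto a^z$ is uniformly $2\gamma$-Hölder on bounded subsets of $[0,\infty)$. The estimate in Step 4 therefore bounds $\mathcal L_z$ uniformly on $C^\gamma(\Pi)$. Also, $\|\pi x\|^z$ is jointly $2\gamma$-Hölder in $(\pi,x)$ on bounded sets. Hence $x\mapsto g_{x,z}$ is $\gamma$-Hölder with values in $C^\gamma(\Pi)$. Both $\mathcal L_z$ and $g_{x,z}$ are bounded and pointwise analytic in $z$, so they are analytic in norm by Cauchy's formula.

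On a smaller disc, (F2) gives an analytic eigenvalue and an analytic eigenfunctional $\nu_z$ with $\nu_z(1)=1$. For real $z$, Step 2 gives a probability eigenmeasure with eigenvalue $\rho(z)$. Since $\rho$ is continuous, this eigenpair agrees with the analytic one near $s$. By (7) and Step 2, $h_z(x)=\nu_z(g_{x,z})$ has all the stated properties. $\square$

### A.2 BARRIER ESTIMATES

Put $Z_k=(X_k-x^*)/\epsilon$, so that $\tau$ is the exit time from the open unit ball. From now on, $x$ denotes a value of $Z_k$ and $x'$ its random successor. Taylor's formula gives

$$\|x'-Ax\|\le\eta\|x\|^2 .$$

We take $\eta\le1$, so that $\|x'\|\le B\|x\|$ for $\|x\|<1$, where $B=R+1$. For real $z$, homogeneity and Hölder continuity give

$$|\mathbb Eh_z(x')-\rho(z)h_z(x)|\le C\eta^\gamma\|x\|^{z+\gamma}\qquad(\|x\|<1).\tag{9}$$

**Eigenfunctions near zero.** Under (A.4), consider the analytic family $g\mapsto\mathbb E[\|Au\|^zg(Au/\|Au\|)]$ on even Hölder functions of the unit sphere. By (F2) and (F3), it has an analytic eigenvalue and eigenfunction $e_z$ near $z=0$, with $e_0=1$. For real $z$, $e_z$ is real and positive.

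Set $h_z(x)=\|x\|^ze_z(x/\|x\|)$ for $x\neq0$. As in (8), the eigenvalue is $\rho(z)$ for small $z>0$, and we keep this notation on the whole disc. Then (4) holds. For small $\eta$, invertibility keeps $x'/\|x\|$ in a fixed annulus. So the iterates never reach $0$, and (9) holds as well.

Differentiating (4) at $0$ shows that $\log\|M_kx\|-k\rho'(0)$ is, up to a bounded term, a martingale with bounded increments. The strong law, applied to each vector of a basis, gives $\rho'(0)=\lambda$.

**Comparison principle.** For $\varrho>0$, let $u_k(x)=\varrho^{-k}\mathbb E_x[\|Z_k\|^p1_{\tau>k}]$. Suppose that functions $V_k^\pm$ satisfy:

- **(B1)** $\pm\big(V_{k+1}^\pm(x)-\varrho^{-1}\mathbb EV_k^\pm(x')\big)\ge0$ for $\|x\|<1$;
- **(B2)** $\pm V_k^\pm(x)\ge0$ for $1\le\|x\|\le B$;
- **(B3)** $cV_0^-(x)\le\|x\|^p\le CV_0^+(x)$ for $\|x\|<1$.

Since $u_{k+1}(x)=\varrho^{-1}\mathbb E[u_k(x')1_{\|x'\|<1}]$, induction gives

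$$cV_k^-(x)\le u_k(x)\le CV_k^+(x)\qquad(\|x\|<1).\tag{10}$$

**Proposition 1.** *Let $s=s_0<\infty$ under the hypotheses of Theorem 2, or let $s=0$ under (A.4) with $\lambda=0$. Put $\varrho=\rho(s)$ and let $p\ge s$. Set $\beta=1/2$ if $p=s$, and $\beta=3/2$ if $p>s$. For small $\eta$, $0<\|x\|<1$ and $y=-\log\|x\|$,*

$$u_k(x)\le C(1+y)k^{-\beta}\|x\|^s\quad(k\ge1),\qquad u_k(x)\ge c\,y\,k^{-\beta}\|x\|^s\quad(y\ge C,\ k\ge Cy^2).$$

*Proof.* Write $h^{(j)}=\partial_z^jh_z|_{z=s}$, $h=h^{(0)}$ and $\sigma^2=\rho''(s)/\varrho$. By Cauchy's estimates, the $h^{(j)}$ are $\gamma$-Hölder on bounded sets if $s>0$, and on annuli if $s=0$. If $s>0$, they vanish at the origin, where we set all barriers equal to zero. If $s=0$, we remove the origin from the state space. Since $\rho'(s)=0$, differentiating (4) gives

$$\mathbb Eh^{(j)}(Ax)=\varrho h^{(j)}(x)\quad(j=0,1),\qquad \mathbb Eh^{(2)}(Ax)=\varrho\big(h^{(2)}(x)+\sigma^2h(x)\big).\tag{11}$$

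**Step 1: $\sigma^2>0$.** For $x\neq0$, put $\mu=h^{(1)}/h$ and $v=h^{(2)}/h-\mu^2$. Then $\mu(x)=\log\|x\|+O(1)$, while $v$ is continuous and invariant under scaling. Let $\tilde{\mathbb E}$ denote expectation with weights $h(Ax)/(\varrho h(x))$. By (11),

$$\sigma^2=\tilde{\mathbb E}\big(\mu(Ax)-\mu(x)\big)^2+\tilde{\mathbb E}\big(v(Ax)-v(x)\big).$$

Choose a unit vector $x$ minimizing $v$. Both terms are then nonnegative. If $\sigma^2=0$, every nonzero $Ax$ again minimizes $v$ and has $\mu(Ax)=\mu(x)$. By induction, $\|M_kx\|$ is either zero or in $[c,C]$.

By (4), it follows that $\rho(z)^k\asymp P(M_kx\ne0)$ for all real $z$ near $s$. So $\rho$ is constant near $s$, and by analyticity on all of $(0,\infty)$. This contradicts the hypothesis on $\rho'$ in the first setting, and $R>1$ in the second.

**Step 2: reduction to the heat operator.** Let $b_0=\log B$. For $\varphi\in C^3[-b_0,\infty)$ and $x=e^{-y}u$ with $\|u\|=1$, define

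$$\mathcal H\varphi(x)=e^{-sy}\Big[\varphi(y)h(u)-\varphi'(y)h^{(1)}(u)+\tfrac12\varphi''(y)h^{(2)}(u)\Big].\tag{12}$$

We claim that, for $y>0$,

$$\Big|\varrho^{-1}\mathbb E\,\mathcal H\varphi(x')-\mathcal H\varphi(x)-\tfrac{\sigma^2}2\varphi''(y)h(x)\Big|
\le Ce^{-sy}\Big(\sup_{[y-b_0,\infty)}|\varphi'''|+\eta^\gamma e^{-\gamma y}\sum_{j\le2}|\varphi^{(j)}(y)|\Big).\tag{13}$$

Let $Q$ be the quadratic Taylor polynomial of $\varphi$ at $y$. If $x'\neq0$, write $\|x'\|=e^{-y-\Delta}$, so that $\Delta\ge-b_0$. Taylor's formula gives

$$|\mathcal H(\varphi-Q)(x')|\le Ce^{-sy}e^{-s\Delta}(1+|\Delta|)^3\sup_{[y-b_0,\infty)}|\varphi'''| .$$

The factor $e^{-s\Delta}(1+|\Delta|)^3$ is bounded, because either $s>0$ or $\Delta$ is bounded. If $x'=0$, the left side vanishes.

For the polynomial $Q$, the right side of (12) equals $Q(-\partial_z)h_z(e^{-y}u)|_{z=s}$. So (12) holds for $Q$ even when $u$ is not a unit vector. Apply it to $x'=e^{-y}u'$, where $\|u'-Au\|\le\eta e^{-y}$. Replacing $u'$ by $Au$ produces the second error term in (13), and (11) then proves the claim.

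**Step 3: profiles.** Put $a=\beta-\frac12\in\{0,1\}$ and $\omega(w)=(1+|w|)^{-4}$. If $w=(y+\text{const})/\sqrt t$, then

$$\big(\partial_t-\tfrac12\partial_y^2\big)\big[t^{-\nu}F(w)\big]=t^{-\nu-1}D_\nu F(w),\qquad D_\nu F=-\nu F-\tfrac w2F'-\tfrac12F'' .$$

Define

$$F_0(w)=\int_0^we^{-v^2/2}\,dv,\qquad F_1(w)=we^{-w^2/2},\qquad G_0(w)=\frac{w}{(1+w)^5}.$$

Direct calculation gives $D_0F_0=0$ and $D_\nu F_1=(1-\nu)F_1$. In particular, $D_aF_a=0$.

Now fix $\nu=a+\frac14$. We have $D_\nu G_0(0)=5$, and $D_\nu G_0(w)\sim(2-\nu)w^{-4}$ as $w\to\infty$. Let $G=G_0+KF_1/(1-\nu)$. Since $F_1>0$ on $(0,\infty)$, a large $K$ gives

$$D_\nu G=D_\nu G_0+KF_1\ge c\,\omega\tag{14}$$

on $[0,\infty)$. By continuity, (14) holds on $[-w_0,\infty)$ for some $w_0\in(0,\frac12)$.

Fix a small $\theta\in(0,\gamma)$. By Step 1, $\rho(s+\theta)>\varrho$. With $w=(y\pm b)/\sqrt t$ and $t=t_0+\sigma^2k$, set

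$$\varphi_t^\pm(y)=t^{-a}\big[F_a(w)\pm t^{-1/4}G(w)\big],\qquad V_k^\pm=\mathcal H\varphi_t^\pm\mp t^{-\beta}h_{s+\theta}.$$

We shall choose first $b$, then $t_0$, and finally $\eta_0$. We require $t_0\ge\max(1,\sigma^2)$ and $b+b_0\le w_0\sqrt{t_0}$, so that $w\ge-w_0$ whenever $y\ge-b_0$. Differentiating the profiles gives

$$|\varphi_t^\pm|\le Ct^{-\beta}|y\pm b|,\qquad |\partial_t^i\partial_y^j\varphi_t^\pm|\le Ct^{-a-i-j/2}\,\omega(w)\quad(1\le 2i+j\le4),\tag{15}$$

with $C$ independent of $b$ and $t_0$.

**Step 4: conditions (B2) and (B3).** On $[-w_0,1]$, the ratio $F_a(w)/w$ lies in $[e^{-1/2},1]$, and $G(w)/w$ is bounded. So for large $t_0$, $\|x\|\le B$ and $w\le1$, (12) and (15) give

$$V_k^\pm(x)=t^{-\beta}h(x)\big[\chi\,(y\pm b)+\psi\big],\qquad \tfrac12\le\chi\le2,\quad|\psi|\le C_1,\tag{16}$$

where $C_1$ is independent of $b$ and $t_0$. Choose $b=2C_1+b_0+2$. Then $V_k^+\ge t^{-\beta}h$ whenever $w\le1$, and $V_k^-\le0$ for $-b_0\le y\le0$. This proves (B2). It also proves (B3) in the region $w\le1$, where $y$ is bounded when $k=0$.

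For $w\ge1$ we have $G_0\ge\omega/2$ and $0\le F_1\le F_a$. Moreover $w\le y+b$, so $e^{-\theta y}\le C_b\,\omega(w)$. By (15),

$$V_0^\pm/h=t_0^{-a}\big[F_a\pm t_0^{-1/4}G+O_b(t_0^{-1/2}\omega)\big].$$

For large $t_0$, this yields

$$V_0^+/h\ge t_0^{-a}\big[\tfrac12F_a-0+\tfrac14t_0^{-1/4}\omega\big],\qquad V_0^-/h\le t_0^{-a}\big[2F_a-\tfrac14t_0^{-1/4}\omega\big].$$

If $p=s$, then $a=0$, the first bound is at least $c$, and the second is at most $C$. If $p>s$, then $a=1$, and the first bound is at least $c(1+y)^{-4}\ge c'e^{-(p-s)y}$. The second is then bounded, and negative for all large $y$. In both cases (B3) follows.

**Step 5: condition (B1).** By (15),

$$\mathcal H\varphi^\pm_{t+\sigma^2}(x)-\mathcal H\varphi^\pm_t(x)=\sigma^2h(x)\,\partial_t\varphi_t^\pm(y)+O\big(e^{-sy}t^{-a-3/2}\omega(w)\big).$$

Combining this with (13)–(15) gives, for $y>0$,

$$\pm\big[\mathcal H\varphi^\pm_{t+\sigma^2}(x)-\varrho^{-1}\mathbb E\,\mathcal H\varphi_t^\pm(x')\big]
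\ge e^{-sy}\Big[\big(ct^{-a-5/4}-Ct^{-a-3/2}\big)\omega(w)-C\eta^\gamma(1+b+y)e^{-\gamma y}t^{-\beta}\Big].\tag{17}$$

The first term in the bracket is nonnegative once $t_0$ is large. For either sign, the remaining contribution to (B1) is

$$t^{-\beta}\varrho^{-1}\mathbb Eh_{s+\theta}(x')-(t+\sigma^2)^{-\beta}h_{s+\theta}(x)
\ge t^{-\beta}\Big(\frac{\rho(s+\theta)}{\varrho}-1-C\eta^\gamma\Big)h_{s+\theta}(x),$$

by (9). For small $\eta$, this is at least $ct^{-\beta}e^{-(s+\theta)y}$. Since $\theta<\gamma$, it dominates the last term of (17) for all $y>0$, after decreasing $\eta_0$. This proves (B1).

**Step 6: conclusion.** By (15), $V_k^+(x)\le C(1+y)t^{-\beta}\|x\|^s$. If $y\ge3b$ and $t\ge y^2$, then (16) gives $V_k^-(x)\ge\frac16yt^{-\beta}h(x)$. Since $t\asymp k$ for $k\ge1$, both claims follow from (10). $\square$

### A.3 PROOFS FOR SECTION 4

*Proof of Theorem 1.* If $\lambda=0$, apply Proposition 1 with $p=s=0$. Then $\varrho=1$ and $u_k(Z_0)=P(\tau>k)$. This gives the two-sided estimate, and the upper bound gives $P(E)=0$.

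If $\lambda=\rho'(0)>0$, take a small $z<0$ with $\rho(z)<1$. By (9), $\mathbb E[h_z(Z_k)1_{\tau>k}]\le q^kh_z(Z_0)$ for some $q<1$ when $\eta$ is small. Since $h_z\ge c$ on the punctured unit ball, $P(\tau>k)\to0$. $\square$

*Proof of Lemma 3.* The batch matrices are symmetric, so $\mathbb R^d$ is an orthogonal sum of irreducible invariant subspaces $\mathcal V_j$. Let $\rho_j$ be the growth function of the $j$-th restriction. Then $\rho=\max_j\rho_j$.

Let $h_{j,z}(x)$ be the function of Lemma 2 for $\mathcal V_j$, evaluated at the projection $x_j$ of $x$. If all batch matrices vanish on $\mathcal V_j$, take $h_{j,z}(x)=\|x_j\|^z$ and $\rho_j=0$. Each $h_{j,z}$ satisfies (9) with $\rho_j$ in place of $\rho$.

The function $V=\sum_jh_{j,s}$ is comparable to $\|x\|^s$. For small $\eta$, it satisfies $\mathbb EV(x')\le qV(x)$ on the unit ball. Iterating, and using $\|x\|^p\le\|x\|^s$ there, gives the first bound. Summing this bound over $k$ gives almost sure convergence on $E$. The maximal inequality for the nonnegative supermartingale $V(Z_{k\wedge\tau})$ gives the second bound. $\square$

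*Proof of Theorem 2.* We first prove (5) with $1_{\tau>k}$ in place of $1_E$. For $p\ge s_0$, this is Proposition 1 multiplied by $\epsilon^p\rho(s_0)^k$.

For $p<s_0$, put $\varrho=\rho(p)$ and choose a small $\theta\in(0,\gamma)$ with $\rho(p+\theta)<\varrho$. Use the time-independent barriers $V^\pm=h_p\pm Kh_{p+\theta}$, where $K$ is so large that $V^-\le0$ for $\|x\|\ge1$. Then (B2) and (B3) hold. By (9),

$$\pm\big(\varrho V^\pm(x)-\mathbb EV^\pm(x')\big)\ge\big(cK-C(1+K)\eta^\gamma\big)\|x\|^{p+\theta}\ge0$$

for small $\eta$, which is (B1). We have $V^+\le C\|x\|^p$ on the unit ball and $V^-\ge c\|x\|^p$ near the origin. So (10) gives the claim.

Since $E\subset\{\tau>k\}$, the upper bounds in (5) follow.

For the lower bounds, use Lemma 3 to choose $c_1\in(0,1)$ such that $P(E)\ge\frac12$ from every starting point within $c_1\epsilon$ of $x^*$. Let $\tau'$ be the exit time from the ball of radius $c_1\epsilon$. The Markov property at time $k$ gives

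$$\mathbb E\big[\|X_k-x^*\|^p1_E\big]\ge\tfrac12\,\mathbb E\big[\|X_k-x^*\|^p1_{\tau'>k}\big].$$

The bounds already proved are uniform over small radii. They therefore apply with radius $c_1\epsilon$, which changes only the constants.

Finally, $\rho$ is strictly decreasing on $(0,s_0)$ and increasing afterwards, and $\limsup_{s\downarrow0}\rho(s)\le1$. Hence $\rho(\min(p,s_0))=\min_{0<s\le p}\rho(s)<1$. $\square$

*Proof of Theorem 3.* Keep the notation from the proof of Lemma 3, and let $J=\{j:\rho_j(\kappa)=1\}$, which is nonempty. Choose a small $\theta\in(0,\gamma)$ such that $\rho_j(\kappa+\theta)<1$ for $j\notin J$. For $j\in J$, convexity gives $\rho_j(\kappa+\theta)>1$, because $\rho_j<1$ on $(0,\kappa)$. Put

$$U=\sum_{j\in J}h_{j,\kappa+\theta}-\sum_{j\notin J}h_{j,\kappa+\theta}.$$

By (9), $\mathbb EU(x')-U(x)\ge c\|x\|^{\kappa+\theta}$ on the unit ball when $\eta$ is small. Define

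$$V^+=K\sum_jh_{j,\kappa}-U,\qquad V^-=\sum_{j\in J}h_{j,\kappa}+U,$$

with $K$ so large that $V^+(x)\ge\|x\|^\kappa$ for $\|x\|\le B$.

For small $\eta$, the drift of $U$ dominates the errors in (9) at $z=\kappa$. Hence $V^+(Z_{k\wedge\tau})$ is a supermartingale and $V^-(Z_{k\wedge\tau})$ is a submartingale, and both are bounded. On $E$ we have $Z_k\to0$ by Lemma 3. Letting $k\to\infty$ gives

$$cV^-(Z_0)\le P(E^c)\le V^+(Z_0)\le C\|Z_0\|^\kappa .$$

If $Z_0\in\bigoplus_{j\in J}\mathcal V_j$, then $V^-(Z_0)\ge c\|Z_0\|^\kappa$. Under (A.3), this subspace is all of $\mathbb R^d$. Since $\|Z_0\|=r/\epsilon$, both statements follow. $\square$
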